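# Convergence of Federated Dropout: A Proof by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated Dropout lightens the workload of edge devices by letting each train a random sub-model. Xie et al. proved that, under a first-order model of the sub-model gradient, its average squared gradient norm over $T$ rounds is $O(1/\sqrt T)$, with the dropout rate $\gamma$ entering through $\gamma/(1-\gamma)$. Their proof passes through two lemmas. We give a direct proof that completes one square and applies the Pythagorean theorem once. It needs no preliminary bound on the gradient variance and no independence between devices. All three constants improve, and the new ones are asymptotically optimal. The same square also handles exact sub-model gradients, for which convergence holds when the dropout perturbation vanishes but can fail at any fixed positive rate.

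**Index Terms**—Federated learning, dropout, non-convex optimization, inexact gradient descent.

## I. Introduction

Limited bandwidth and computing power make large models difficult to train at the network edge. *Federated Dropout* (FedDrop) eases both limits by sending each device a freshly sampled subnet in every round [1], [2]. Its cost in convergence speed was quantified by Xie, Wen, Liu, You, Ratnarajah, and Huang [3, Theorem 1]. They bound the variance of a subnet gradient, derive a per-round loss bound using Jensen's inequality and two applications of Young's inequality, and then weaken a coefficient and sum over rounds.

Three lines of earlier work bear on this result. The first analyzes non-convex *stochastic gradient descent* (SGD), with unbiased gradients in the work of Ghadimi and Lan [4] and with biased gradients in [5]. Specializing this analysis is the simplest earlier route to the theorem that we know. However, it decomposes a second moment twice: once to bound the gradient variance, and again inside the descent inequality. The second line studies gradients computed at compressed or masked weights [6]–[8], where convergence may hold only up to a neighborhood. The third treats inexact gradient descent with step size $1/L$, where $L$ is the smoothness constant, as in Friedlander and Schmidt [9]. Its descent inequality contains just one error term. That inequality was applied to a variant of FedDrop in [10], where the dropout term in the bound does not decay with $T$.

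In this paper, we regard the small step of FedDrop as a full step of size $1/L$ along a shrunken gradient. The single error term then consists of three orthogonal parts, due to shrinkage, sampling, and dropout. Both ingredients are known. The completed square is [9, eq. (2.3)], and the error of a shrunken estimator is computed in the compression literature, e.g., by Condat, Yi, and Richtárik [11, Proposition 1]. Combining them gives the following.

- **Direct convergence proof:** We prove [3, Theorem 1] from its assumptions, with the same learning rate and without auxiliary lemmas. One orthogonal decomposition does the work of the variance lemma and of the separate estimates for the linear and quadratic descent terms.
- **Optimal constants:** The resulting bound is stronger than that of [3] for every $T$, and a quadratic loss attains it asymptotically.
- **Role of the Taylor approximation:** We also prove convergence without the approximation made in [3], provided that the dropout perturbation tends to zero. An example shows that this proviso cannot be dropped.

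Section II describes the model, and Section III contains the complete proof of the main theorem. Section IV treats exact subnet gradients, and Section V gives concluding remarks.

## II. System Model

### A. Federated Learning Model

A server and $K$ devices minimize a twice continuously differentiable loss $F:\mathbb R^d\to\mathbb R$ of the whole network, with gradient $\boldsymbol g$ and Hessian $\boldsymbol H$. Device $k$ has a dataset $\mathcal D_k$ and weight $p_k=|\mathcal D_k|/|\mathcal D|$, where $|\mathcal D|=\sum_k|\mathcal D_k|$. Its stochastic gradient in round $t$ is a random map $\tilde{\boldsymbol g}_{k,t}(\cdot)$. The global model is $\boldsymbol w_t$, and $\boldsymbol w_0$ is fixed.

### B. Dropout

The dropout rates are given numbers $\gamma_{k,t}\in[0,\theta)$, with $\theta<1$. In round $t$, device $k$ receives the entrywise product $\hat{\boldsymbol w}_{k,t}=\boldsymbol w_t\circ\boldsymbol m_{k,t}$. Each entry of the mask $\boldsymbol m_{k,t}$ is $0$ with probability $\gamma_{k,t}$ and $1/(1-\gamma_{k,t})$ otherwise. Masks and samples are drawn afresh, so that $\boldsymbol w_t$, $\boldsymbol m_{k,t}$, and $\tilde{\boldsymbol g}_{k,t}(\cdot)$ are mutually independent for each $k$ and $t$.

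A mask entry has mean $1$ and second moment $1/(1-\gamma_{k,t})$. Hence

$$
\mathbb E\big[\hat{\boldsymbol w}_{k,t}-\boldsymbol w_t\,\big|\,\boldsymbol w_t\big]=\boldsymbol 0,\qquad
\mathbb E\|\hat{\boldsymbol w}_{k,t}-\boldsymbol w_t\|^2=\frac{\gamma_{k,t}}{1-\gamma_{k,t}}\,\mathbb E\|\boldsymbol w_t\|^2 .
\tag{1}
$$

### C. FedDrop Framework

Device $k$ returns a subnet gradient $\hat{\boldsymbol g}_{k,t}$. We study the same recursion as [3, Appendix A]:

$$
\boldsymbol w_{t+1}=\boldsymbol w_t-\eta\sum_{k=1}^K p_k\,\hat{\boldsymbol g}_{k,t},\qquad t=0,\dots,T-1 .
\tag{2}
$$

## III. Convergence Analysis

This section lists the assumptions, proves the theorem, and compares the proof with earlier ones.

### A. Assumptions

The assumptions and their numbering are those of [3].

**Assumption 1** (Bounded Hessian). $\|\boldsymbol H(\boldsymbol w)\|_F\le A$ for all $\boldsymbol w$.

**Assumption 2** (Small Dropout Rate). The subnet gradient is given by its first-order expansion,

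$$
\hat{\boldsymbol g}_{k,t}=\tilde{\boldsymbol g}_{k,t}(\boldsymbol w_t)+\boldsymbol H(\boldsymbol w_t)(\hat{\boldsymbol w}_{k,t}-\boldsymbol w_t).
\tag{3}
$$

**Assumption 3** (Bounded Weight). $\mathbb E\|\boldsymbol w_t\|^2\le G^2$ for all $t$.

**Assumption 4** (Bounded Loss Function). $F(\boldsymbol w)\ge F^*$ for all $\boldsymbol w$.

**Assumption 5** (Smoothness). For all $\boldsymbol v$ and $\boldsymbol w$,

$$
F(\boldsymbol v)\le F(\boldsymbol w)+\langle\boldsymbol g(\boldsymbol w),\boldsymbol v-\boldsymbol w\rangle+\frac L2\|\boldsymbol v-\boldsymbol w\|^2 .
$$

**Assumption 6** (Variance Bound). For every fixed $\boldsymbol w$,

$$
\mathbb E\,\tilde{\boldsymbol g}_{k,t}(\boldsymbol w)=\boldsymbol g(\boldsymbol w),\qquad
\mathbb E\|\tilde{\boldsymbol g}_{k,t}(\boldsymbol w)-\boldsymbol g(\boldsymbol w)\|^2\le\frac{\sigma^2}{|\mathcal D_k|}.
$$

In [3], Assumption 2 is written as $\|\hat{\boldsymbol w}_k-\boldsymbol w\|^2\to0$. It serves there to discard the Taylor remainder, after which (3) is used as an equality. We have stated it in that form, and Section IV covers its literal form. The independence between devices that [3] includes in Assumption 6 will not be needed.

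### B. Convergence Theorem

Write $\boldsymbol g_t=\boldsymbol g(\boldsymbol w_t)$, $\Delta=F(\boldsymbol w_0)-F^*$, and

$$
S_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\boldsymbol g_t\|^2,\qquad
\Gamma_T=\frac1T\sum_{t=0}^{T-1}\sum_{k=1}^Kp_k\frac{\gamma_{k,t}}{1-\gamma_{k,t}} .
$$

Assumption 1 makes $\boldsymbol g$ an $A$-Lipschitz map, so $S_T$ is finite by Assumption 3.

**Theorem 1.** Under Assumptions 1–6 with $\eta=\frac1{3\sqrt TL}$, every $T\ge1$ satisfies

$$
S_T\le\frac{1}{6\sqrt T-1}\left(18L\Delta+\frac{K\sigma^2}{|\mathcal D|}+A^2G^2\Gamma_T\right).
\tag{4}
$$

In particular,

$$
S_T\le\frac1{\sqrt T}\left(9L\Delta+\frac{2K\sigma^2}{|\mathcal D|}+A^2G^2\Gamma_T\right)\longrightarrow0\qquad(T\to\infty).
\tag{5}
$$

*Proof.* Put $a=L\eta=1/(3\sqrt T)$. After completing the square, Assumption 5 reads

$$
\|\boldsymbol g(\boldsymbol w)\|^2\le2L\,[F(\boldsymbol w)-F(\boldsymbol v)]+\|\boldsymbol g(\boldsymbol w)+L(\boldsymbol v-\boldsymbol w)\|^2 .
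$$

Take $\boldsymbol w=\boldsymbol w_t$ and $\boldsymbol v=\boldsymbol w_{t+1}$. By (2) and the convexity of $\|\cdot\|^2$,

$$
\|\boldsymbol g_t\|^2\le2L\,[F(\boldsymbol w_t)-F(\boldsymbol w_{t+1})]+\sum_{k=1}^Kp_k\|\boldsymbol g_t-a\hat{\boldsymbol g}_{k,t}\|^2 .
\tag{6}
$$

By (3),

$$
\boldsymbol g_t-a\hat{\boldsymbol g}_{k,t}=(1-a)\boldsymbol g_t-a\big[\tilde{\boldsymbol g}_{k,t}(\boldsymbol w_t)-\boldsymbol g_t\big]-a\boldsymbol H(\boldsymbol w_t)(\hat{\boldsymbol w}_{k,t}-\boldsymbol w_t).
$$

The second term has mean zero given $\boldsymbol w_t$, and the third has mean zero given $\boldsymbol w_t$ and $\tilde{\boldsymbol g}_{k,t}$. The three terms are therefore orthogonal in mean square. The Pythagorean theorem, with (1) and Assumptions 1, 3, and 6, gives

$$
\mathbb E\|\boldsymbol g_t-a\hat{\boldsymbol g}_{k,t}\|^2\le(1-a)^2\,\mathbb E\|\boldsymbol g_t\|^2+a^2\frac{\sigma^2}{|\mathcal D_k|}+a^2A^2G^2\frac{\gamma_{k,t}}{1-\gamma_{k,t}} .
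\tag{7}
$$

Average (6) over $t$. The loss differences sum to at most $\Delta$ by Assumption 4, so taking expectations yields

$$
S_T\le\frac{2L\Delta}T+(1-a)^2S_T+a^2\left(\frac{K\sigma^2}{|\mathcal D|}+A^2G^2\Gamma_T\right).
$$

Since $a^2=1/(9T)$ and $1-(1-a)^2=a^2(6\sqrt T-1)$, this is (4). Finally, (5) follows from $6\sqrt T-1\ge5\sqrt T$ and $\Gamma_T\le\theta/(1-\theta)$. ∎

Statement (5) is [3, Theorem 1], together with the finite-$T$ bound in its proof. The expectation in $S_T$ is left implicit in [3], where the theorem is deduced from a bound on the expected loss.

### C. Comparison With Existing Proofs

Table I compares the steps of the three arguments. The earlier two first find the mean and variance of the gradient estimate, and then insert them into two different terms of the smoothness inequality. In (6) the estimate appears in only one term, and (7) bounds that term directly from the assumptions. The route through [4] can also reach the constants in (4), so the gain over it lies in the shorter argument alone.

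**Table I. Steps needed to obtain (5)**

| Step | Proof in [3] | Route through [4] | This paper |
|---|---|---|---|
| Preliminary mean and variance of the subnet gradient | needed | needed | not needed |
| Descent terms to estimate | linear and quadratic | linear and quadratic | one square |
| Splittings of a second moment | two, by Young's inequality | two, by orthogonality | one, by orthogonality |

**Remark 1** (Per-Round Loss Reduction). The resource allocation in [3] is built on its Lemma 2. Inserting (7) into (6) for a single round gives that lemma with smaller constants:

$$
\mathbb E[F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)]\le\left(-\frac1{3\sqrt TL}+\frac1{18TL}\right)\mathbb E\|\boldsymbol g_t\|^2+\frac1{18TL}\left(\frac{K\sigma^2}{|\mathcal D|}+A^2G^2\sum_{k=1}^Kp_k\frac{\gamma_{k,t}}{1-\gamma_{k,t}}\right).
$$

The constants in (4) admit no further asymptotic improvement.

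**Proposition 1.** For every $L,\sigma>0$ and every constant dropout rate $\gamma\in(0,\theta)$, there is an instance with $K=d=1$ in which all three terms of (4) are of order $1/\sqrt T$ and the ratio of the two sides tends to $1$.

*Proof.* See Appendix A. ∎

## IV. Convergence With Exact Subnet Gradients

Inequality (6) holds for arbitrary vectors $\hat{\boldsymbol g}_{k,t}$. It therefore still applies when (3) is replaced by the quantity that it approximates,

$$
\hat{\boldsymbol g}_{k,t}=\tilde{\boldsymbol g}_{k,t}(\hat{\boldsymbol w}_{k,t}).
\tag{8}
$$

Define the average dropout perturbation

$$
\varepsilon_T=\frac1T\sum_{t=0}^{T-1}\sum_{k=1}^Kp_k\,\mathbb E\|\hat{\boldsymbol w}_{k,t}-\boldsymbol w_t\|^2\le G^2\Gamma_T .
$$

**Theorem 2.** Under (8) and Assumptions 1 and 3–6, with $\eta=\frac1{3\sqrt TL}$,

$$
S_T\le\frac1{3\sqrt T}\left(18L\Delta+\frac{K\sigma^2}{|\mathcal D|}\right)+A^2\varepsilon_T .
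\tag{9}
$$

*Proof.* See Appendix B. ∎

This bound has the form familiar from biased SGD [5]. If the small-dropout assumption of [3] is read literally, as $\varepsilon_T\to0$, it gives $S_T\to0$ with no Taylor expansion. The rate $O(1/\sqrt T)$ is retained whenever $\Gamma_T=O(1/\sqrt T)$.

A small but fixed rate is not enough. Failure of convergence under unbiased weight compression was already exhibited in [8, Appendix A]. The following example shows it for dropout masks.

**Proposition 2.** For every constant rate $\gamma\in(0,\theta)$, there is an instance satisfying (8) and Assumptions 1 and 3–6 with $S_T=\sin^2(\pi\gamma)>0$ for all $T$.

*Proof.* Take $K=d=1$, $\sigma=0$, $F(w)=\cos w$, and $w_0=(1-\gamma)\pi$. The subnet weight is either $0$ or $\pi$, and $F'$ vanishes at both points. Hence $w_t=w_0$ for all $t$, whereas $F'(w_0)^2=\sin^2(\pi\gamma)$. The assumptions hold with $A=L=1$, $G=\pi$, and $F^*=-1$. ∎

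At fixed dropout rates, (5) must thus be understood as a statement about the first-order model (3).

## V. Conclusion

The convergence theorem for FedDrop follows from one completed square and one orthogonal decomposition. This argument gives asymptotically optimal constants and recovers the per-round bound used for resource allocation. It also extends to exact subnet gradients, where convergence holds when the dropout perturbation vanishes.

## Appendix A: Proof of Proposition 1

Let $F(w)=\frac L2(w-1)^2$ and $w_0=0$, so that $A=L$, $F^*=0$, and $\Delta=L/2$. Let $\tilde g_{1,t}(w)=F'(w)+\xi_t$, where $\xi_t=\pm\sigma/\sqrt{|\mathcal D|}$ with equal probabilities. Put $r=\gamma/(1-\gamma)$, $a=1/(3\sqrt T)$, and $G^2=\max_{t\le T}\mathbb Ew_t^2$.

Here (6) is an equality, and so is (7) with $\mathbb Ew_t^2$ in place of $G^2$. Therefore

$$
(6\sqrt T-1)S_T=18L\big[\Delta-\mathbb EF(w_T)\big]+\frac{\sigma^2}{|\mathcal D|}+\frac{L^2r}{T}\sum_{t=0}^{T-1}\mathbb Ew_t^2 .
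\tag{10}
$$

The recursion is $w_{t+1}=(1-a)w_t+a-\eta\xi_t-aw_t(m_{1,t}-1)$. Thus $w_t$ has mean $\mu_t=1-(1-a)^t$, and its variance $v_t$ satisfies $v_0=0$ and

$$
v_{t+1}=(1-a)^2v_t+a^2\left[\frac{\sigma^2}{L^2|\mathcal D|}+r(\mu_t^2+v_t)\right].
$$

Let $C=\sigma^2/(L^2|\mathcal D|)+r$, and take $T$ large enough that $a(1+r)\le1$. Then $v_{t+1}\le(1-a)v_t+a^2C$, and induction gives $v_t\le aC$. It follows that

$$
1-2(1-a)^t\le\mathbb Ew_t^2\le1+aC,\qquad
0\le\mathbb EF(w_T)\le\frac L2\big[(1-a)^{2T}+aC\big].
$$

As $T\to\infty$, we have $a\to0$ and $aT\to\infty$, while $\frac1T\sum_{t<T}(1-a)^t\le1/(aT)$. Hence $\mathbb EF(w_T)\to0$, and both $G^2$ and $\frac1T\sum_{t<T}\mathbb Ew_t^2$ tend to $1$. The right side of (10) and the bracket in (4) therefore have the same limit, $18L\Delta+\sigma^2/|\mathcal D|+L^2r$, whose three terms are positive. ∎

## Appendix B: Proof of Theorem 2

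Again put $a=1/(3\sqrt T)$. Under (8),

$$
\boldsymbol g_t-a\hat{\boldsymbol g}_{k,t}=\Big\{(1-a)\boldsymbol g_t+a\big[\boldsymbol g_t-\boldsymbol g(\hat{\boldsymbol w}_{k,t})\big]\Big\}-a\big[\tilde{\boldsymbol g}_{k,t}(\hat{\boldsymbol w}_{k,t})-\boldsymbol g(\hat{\boldsymbol w}_{k,t})\big].
$$

The last term has mean zero given $\boldsymbol w_t$ and $\boldsymbol m_{k,t}$, so it is orthogonal to the term in braces. That term is a convex combination, and $\boldsymbol g$ is $A$-Lipschitz. Consequently,

$$
\mathbb E\|\boldsymbol g_t-a\hat{\boldsymbol g}_{k,t}\|^2\le(1-a)\,\mathbb E\|\boldsymbol g_t\|^2+aA^2\,\mathbb E\|\hat{\boldsymbol w}_{k,t}-\boldsymbol w_t\|^2+a^2\frac{\sigma^2}{|\mathcal D_k|}.
$$

Averaging (6) as before gives $aS_T\le2L\Delta/T+aA^2\varepsilon_T+a^2K\sigma^2/|\mathcal D|$. Division by $a$ yields (9). ∎
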